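\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\wt}{{\rm wt}_{\pi}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GV}{R_{\rm GV}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\begin{frontmatter}

\title{Linear codes over Gaussian integers beyond the Gilbert--Varshamov bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi=a+bi$, $0<a<b$, be a Gaussian prime whose norm is a prime $p\geqslant 13$. We prove that linear codes over $\mathbb{Z}[i]/(\pi)\cong\F_p$ exceed the Gilbert--Varshamov bound for the Mannheim distance by a factor exponential in the length. This holds on an explicit interval of relative distances, which covers all but a fraction $O(1/\log p)$ of the range where linear codes can have positive rate. If $a/b$ stays away from zero and the distance stays away from both ends of that range, then for large $p$ the rate improves by a factor independent of $p$. In the low-rate limit, our improvement factor tends to $3/2$ as $a/b\to 1$. The codes are random subcodes of a direct sum of copies of one short code. At sufficiently low rates, we also obtain codes beyond the bound that can be decoded up to half their designed distance in polynomial time.
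\end{abstract}

\end{frontmatter}

\section{Introduction}

In quadrature amplitude modulation, an error usually moves a signal point to a nearby point of a square grid. Huber~\cite{Hub94} modelled such errors by identifying a prime field $\F_p$, $p\equiv 1\pmod 4$, with a residue field $\mathbb{Z}[i]/(\pi)$ of the Gaussian integers. In the form given by Mart\'inez, Beivide and Gabidulin~\cite{MBG}, the Mannheim distance between two symbols is the least number of steps $\pm1,\pm i$ leading from one to the other. The basic problem of the subject is to find $d_\pi(n,k)$, the largest minimum Mannheim distance of a linear $[n,k]$ code.

Huber constructed perfect single-error-correcting codes~\cite{Hub94} and proved a MacWilliams identity~\cite{Hub97}. Zumbr\"agel~\cite{Zum} constructed codes correcting two and three errors. Shi, Wang, An and Kim~\cite{SWAK}, whose work is our starting point, computed the volume of Mannheim balls and gave several bounds on $d_\pi(n,k)$. One of their bounds implies that linear codes of positive rate have relative distance below the average weight $\mu$ of a symbol. For relative distances $0<\delta<\mu$, the volume of balls gives the Gilbert--Varshamov (GV) lower bound on the rate~\cite{Gil,Var}, which is attained by random linear codes. We know of no earlier linear codes over these fields with a larger asymptotic rate.

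Whether the GV bound can be exceeded has been studied mostly for the Hamming distance. Tsfasman, Vl\u{a}du\c{t} and Zink~\cite{TVZ} improved the rate, on an interval of distances, over fields of square order at least $49$. The improvements of Jiang and Vardy~\cite{JV}, Gaborit and Z\'emor~\cite{GZ}, and Yuan and Zhu~\cite{YZ} apply to small fields. They multiply the number of codewords by a factor of order $n$, which leaves the rate unchanged. Asymptotic lower bounds for the Lee distance are discussed in~\cite{RSS}.

We show that the GV bound is not the truth for linear Mannheim codes over any of the fields $\F_p$ with $p\equiv1\pmod 4$ and $p\geqslant 13$. The only such prime left out is $p=5$, where the Mannheim distance is the Hamming distance. Write $\pi=a+bi$ with $0<a<b$. We prove the following.
\begin{enumerate}
\item[(i)] For each such $p$, linear codes have rate strictly above the GV rate at every $\delta$ in an explicit interval $(\delta_\pi,\mu)$. As $p\to\infty$, we have $\delta_\pi/\mu\leqslant(6+o(1))/\ln p$ (Theorem~\ref{thm-main}).
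\item[(ii)] If $a\geqslant\varepsilon b$, $\varepsilon\leqslant\delta/\mu\leqslant1-\varepsilon$ and $p$ is large, the GV rate is multiplied by a factor greater than $1$ that depends only on $\varepsilon$ (Theorem~\ref{thm-uniform}).
\item[(iii)] If $a/b$ is close enough to $1$ and $\delta$ is close enough to $\mu$, the factor is at least $3/2-\varepsilon$ (Theorem~\ref{thm-32}).
\item[(iv)] For each such $p$ and all $\delta$ close enough to $\mu$, there are codes above the GV rate with a polynomial-time decoder up to half the designed distance (Theorem~\ref{thm-decoding}).
\end{enumerate}
The constructions are randomized. The interval in (i) contains almost all relative distances, but the corresponding GV rates are $O(\ln\ln p/\ln p)$. Proposition~\ref{prop-limit} shows that the order of $\delta_\pi$ is the best possible for our method.

The proof has two steps. First, if the function $x\mapsto z^{\wt(x)}$ has a negative Fourier coefficient, then one well-chosen parity check, imposed on every block of coordinates, makes light words exponentially rarer than they are in the whole space. Second, a negative coefficient arises from the oblique way in which the square grid wraps around modulo $\pi$.

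The role of Fourier signs has precedents. Jelinek~\cite{Jel} showed that a positive semidefinite kernel rules out multi-letter improvements of the expurgated bound. When positivity fails, nonlinear codes can profit from unequal symbol frequencies, as in Blahut's composition bounds~\cite{Bla}. This is impossible for a linear code, each of whose nonzero coordinates is uniformly distributed. The closest earlier idea is that of Elkies, Odlyzko and Rush~\cite{EOR}, who used the failure of positivity for $e^{-|x|^\sigma}$, $\sigma>2$, to improve the Minkowski--Hlawka bound for superballs exponentially.

Section 2 fixes the notation. Section 3 carries out the first step. Section 4 carries out the second and proves (i) and (ii). Sections 5 and 6 prove (iii) and (iv), and Section 7 concludes.

\section{Preliminaries}

\subsection{Gaussian integers}

Throughout, $\pi=a+bi$ with $0<a<b$, and $p=a^2+b^2$ is prime. We identify $\mathcal{G}_\pi=\mathbb{Z}[i]/(\pi)$ with $\F_p$, and put
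\[ t=\frac{a+b-1}{2}. \]
Then $t$ is an integer, $a\leqslant t$ and $b/2\leqslant t<b$. Moreover, $t\geqslant 2$ exactly when $p\geqslant 13$.

Write $\|u+vi\|=|u|+|v|$. The \textit{Mannheim weight} $\wt(x)$ is the least value of $\|\cdot\|$ on the residue class of $x$. It extends to vectors by summation, and $d_\pi(\vec x,\vec y)=\wt(\vec x-\vec y)$ is a metric. The unit multiples of $\pi$ have $\|\cdot\|=a+b$, and all other nonzero multiples have absolute value at least $\sqrt{2p}\geqslant a+b$. Since $a+b=2t+1$, a Gaussian integer $x$ with $\|x\|\leqslant t$ is the unique shortest element of its class. In particular,
\begin{equation}\label{eq-local}
\wt(x)=\|x\|\qquad\text{if }\|x\|\leqslant t .
\end{equation}

By \cite[Theorem 6]{MBG}, see also \cite[Theorem 2]{SWAK}, the number $\mathcal W_j$ of symbols of weight $j$ is
\begin{equation}\label{eq-distribution}
\mathcal W_0=1,\qquad \mathcal W_j=4j\ \ (1\leqslant j\leqslant t),\qquad \mathcal W_j=4(b-j)\ \ (t<j<b),
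\end{equation}
and no symbol has weight $b$ or more. Let $\mu$ and $\sigma^2$ be the mean and variance of the weight of a uniformly random symbol. The symbols of weight at most $t$ already have mean weight at least $2t/3$. Hence
\begin{equation}\label{eq-mu}
\mu\geqslant 2t/3\geqslant b/3 .
\end{equation}

\subsection{Codes and the Gilbert--Varshamov bound}

The asymptotic rate of linear codes at relative distance $\delta$ is
\[ R_\pi(\delta)=\liminf_{n\to\infty}\frac1n\max\{k: d_\pi(n,k)>\delta n\}, \]
where an empty maximum is $0$. By \cite[Theorem 3]{SWAK}, every linear code satisfies $d_\pi\leqslant\frac{p\mu}{p-1}d_H$, where $d_H$ is its minimum Hamming distance. The Plotkin bound then gives $R_\pi(\delta)=0$ for $\delta\geqslant\mu$.

For $0<z\leqslant 1$, let
\[ Z(z)=\sum_{x\in\F_p}z^{\wt(x)},\qquad \Delta(z)=\frac{zZ'(z)}{Z(z)} . \]
Thus $\Delta(z)$ is the mean weight when $x$ has probability $z^{\wt(x)}/Z(z)$, and $z\Delta'(z)$ is the variance. So $\Delta$ is an increasing bijection from $(0,1)$ to $(0,\mu)$. Let $V_\pi(d,n)$ be the size of a ball of radius $d$ in $\F_p^n$. The GV bound states that $R_\pi(\delta)\geqslant\GV(\delta)$ for $0<\delta<\mu$, where, by Cram\'er's theorem,
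\begin{equation}\label{eq-GV}
\GV(\delta)=1-\lim_{n\to\infty}\frac{\log_pV_\pi(\delta n,n)}{n}
=\max_{0<z\leqslant1}\bigl(1-\log_pZ(z)+\delta\log_pz\bigr)>0 .
\end{equation}
The maximum is attained where $\Delta(z)=\delta$.

\begin{lem}\label{lem-mean}
For $s>0$, we have $\Delta(e^{-s})\leqslant 2/s$.
\end{lem}
\begin{proof}
Put $z=e^{-s}$, $N_0=1$ and $N_j=4j$ for $j\geqslant1$. Then $\sum_jN_jz^j=\bigl(\frac{1+z}{1-z}\bigr)^2$. By \eqref{eq-distribution}, the ratio $\mathcal W_j/N_j$ is nonincreasing in $j$. Reweighting a distribution by a nonincreasing function does not increase its mean, so
\[ \Delta(z)\leqslant\frac{\sum_jjN_jz^j}{\sum_jN_jz^j}=\frac{4z}{1-z^2}=\frac2{\sinh s}\leqslant\frac2s . \qedhere\]
\end{proof}

Fix a nontrivial additive character $\chi$ of $\F_p$, and define
\[ \phi_z(y)=\frac1{Z(z)}\sum_{x\in\F_p}z^{\wt(x)}\chi(xy). \]
The function $\phi_z$ is real and even, $|\phi_z|\leqslant1$, and $\phi_z(0)=1$.

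\section{Bounds from a Single Parity Check}

In this section, we turn one negative value of $\phi_z$ into an improvement of the GV bound for linear codes.

\subsection{Inner codes}

For a linear code $\D\subseteq\F_p^m$, put
\[ \Theta_\D(z)=\frac1{|\D|}\sum_{\vec c\in\D}z^{\wt(\vec c)},\qquad
R_\D(\delta,z)=\delta\log_pz-\frac1m\log_p\Theta_\D(z). \]

\begin{prop}\label{prop-inner}
For every linear code $\D$ and every $0<z\leqslant1$, we have $R_\pi(\delta)\geqslant R_\D(\delta,z)$.
\end{prop}
\begin{proof}
Let $0<R<R_\D(\delta,z)$, $k=\lceil Rn\rceil$ and $N=\lfloor n/m\rfloor$. Choose the $k$ rows of a generator matrix independently and uniformly from $\D^N$, and pad them with zeros to length $n$. Each nonzero message is encoded as a uniformly random word of $\D^N$. By Markov's inequality, this word has weight at most $\delta n$ with probability at most $z^{-\delta n}\Theta_\D(z)^N$. The probability that this happens for some nonzero message is at most
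\[ p^kz^{-\delta n}\Theta_\D(z)^N=p^{-n(R_\D(\delta,z)-R)+O(1)} . \]
Outside this event, the matrix generates an $[n,k]$ code with $d_\pi>\delta n$.
\end{proof}

The choice $\D=\F_p$ gives the GV bound. To compare other choices with it, we use Poisson summation, that is, the MacWilliams identity:
\begin{equation}\label{eq-MW}
\Theta_\D(z)=\Bigl(\frac{Z(z)}p\Bigr)^m\sum_{\vec y\in\D^\perp}\ \prod_{j=1}^m\phi_z(y_j).
\end{equation}
For $\vec h\in(\F_p^\ast)^m$, let
\[ \D_{\vec h}=\Bigl\{\vec c\in\F_p^m:\sum_jh_jc_j=0\Bigr\},\qquad
M_z(\vec h)=\sum_{\lambda\in\F_p^\ast}\prod_{j=1}^m\phi_z(\lambda h_j). \]
If $\delta=\Delta(z)$, then \eqref{eq-GV} and \eqref{eq-MW} give
\begin{equation}\label{eq-gain}
R_{\D_{\vec h}}(\delta,z)=\GV(\delta)-\frac1m\log_p\bigl(1+M_z(\vec h)\bigr).
\end{equation}

\subsection{Choosing the parity check}

We need $M_z(\vec h)<0$. Making one term of this sum negative is easy, but linearity forces all scalar multiples of $\vec h$ to appear. The next lemma controls them together, with constants that do not involve $p$.

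\begin{lem}\label{lem-check}
For all $\nu,B>0$, there are $m_0,c_0>0$ with the following property. If
\[ \min_y\phi_z(y)\leqslant-\nu\qquad\text{and}\qquad\sum_{y\neq0}\phi_z(y)^2\leqslant B, \]
then $M_z(\vec h)\leqslant-c_0$ for some $2\leqslant m\leqslant m_0$ and some $\vec h\in(\F_p^\ast)^m$.
\end{lem}
\begin{proof}
Write $\phi=\phi_z$, and let $y$ and $\lambda$ range over $\F_p^\ast$. Put $A=\sum_y\phi(y)^4$ and $U=\sum_y|\phi(y)|^3$, so that $\nu^4\leqslant A\leqslant U\leqslant B$. Define
\[ \alpha(\lambda)=\frac1A\sum_y\phi(y)^3\phi(\lambda y),\qquad
\beta(\lambda)=\frac1A\sum_y|\phi(y)|^3\phi(\lambda y). \]
Then $\alpha(1)=1$. The inequality $u^3v\leqslant(3u^4+v^4)/4$, for $u,v\geqslant0$, shows that $|\alpha|,|\beta|\leqslant1$. If we first discard the terms with $\phi(\lambda y)<0$, the same inequality gives
\[ \beta(\lambda)\leqslant\frac{3A+(A-\nu^4)}{4A}\leqslant1-\frac{\nu^4}{4B}\qquad\text{for every }\lambda . \]
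The triangle inequality for the Euclidean norm gives $\sum_\lambda\beta(\lambda)^2\leqslant(U/A)^2B\leqslant B^3/\nu^8$.

Choose a positive integer $k$, depending only on $\nu$ and $B$, such that
\[ \Bigl(1-\frac{\nu^4}{8B}\Bigr)^k\,\frac{B^3}{\nu^8}\leqslant\frac12 , \]
and let $P(X)=X^2\bigl(\frac{1+X}2\bigr)^k$. This polynomial is nonnegative on $[-1,1]$ and $P(1)=1$. Hence
\[ \sum_\lambda P(\alpha(\lambda))\geqslant1,\qquad\sum_\lambda P(\beta(\lambda))\leqslant\frac12 . \]
Since $P$ is a convex combination of $X^2,\dots,X^{k+2}$, there is an $m$ with $2\leqslant m\leqslant k+2$ and $\sum_\lambda(\alpha(\lambda)^m-\beta(\lambda)^m)\geqslant1/2$. Expanding the powers, we obtain
\[ \sum_{\vec h\in(\F_p^\ast)^m}\omega(\vec h)\bigl(-M_z(\vec h)\bigr)\geqslant\frac12,\qquad
\omega(\vec h)=\frac{\prod_j|\phi(h_j)|^3-\prod_j\phi(h_j)^3}{A^m}. \]
The numbers $\omega(\vec h)$ are nonnegative, and their sum is at most $2(U/A)^m\leqslant2(B/\nu^4)^{k+2}$. So the lemma holds with $m_0=k+2$ and $c_0=\frac14(\nu^4/B)^{k+2}$.
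\end{proof}

\begin{thm}\label{thm-criterion}
Let $0<z<1$ and $\delta=\Delta(z)$.
\begin{enumerate}
\item[{\rm(i)}] If $\phi_z$ takes a negative value, then there are $m\geqslant2$ and $\vec h\in(\F_p^\ast)^m$ such that $R_\pi(\delta)\geqslant R_{\D_{\vec h}}(\delta,z)>\GV(\delta)$.
\item[{\rm(ii)}] Otherwise, $\Theta_\D(z)\geqslant(Z(z)/p)^m$ for every linear code $\D$ of every length $m$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), apply Lemma~\ref{lem-check} with $\nu=-\min\phi_z$ and $B=p$, and then use \eqref{eq-gain} and Proposition~\ref{prop-inner}. For (ii), keep only the term $\vec y=\vec0$ in \eqref{eq-MW}.
\end{proof}

\begin{ex}
Let $\pi=2+3i$. Then $Z(z)=1+4z+8z^2$ and $\mu=20/13$. For $y\neq0$,
\[ Z(z)\phi_z(y)=(1-z)(1+z+z\eta_y),\qquad \eta_y=\sum_{u\in\{\pm1,\pm i\}}\chi(uy). \]
The Gaussian periods $\eta_1,\eta_2,\eta_4$ are the roots of $X^3+X^2-4X+1$. Take $\vec h=(1,2,4)$, so that $\D_{\vec h}$ is Huber's perfect $[3,2]$ code. Then
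\[ M_z(\vec h)=\frac{12(1-z)^3(1+2z-3z^2-5z^3)}{(1+4z+8z^2)^3}, \]
which is negative for $0.61\leqslant z<1$. Since $\Delta(0.61)<1.31$, linear codes over $\F_{13}$ exceed the GV bound whenever $1.31\leqslant\delta<20/13$.
\end{ex}

\begin{rem}
The proof of Theorem~\ref{thm-criterion} works for any even weight on $\F_p$ that vanishes at $0$ and is positive elsewhere. For the Hamming weight, case (ii) holds for every $z$. The same is true for the Lee weight, because twice the Lee distance is the Hamming distance between the indicator vectors of arcs of length $(p-1)/2$.
\end{rem}

\section{Improved Bounds when $p\equiv1\pmod4$ and $p\geqslant13$}

Throughout this section $p\geqslant13$, so $t\geqslant2$.

\subsection{A negative Fourier coefficient}

We apply to $z^{\wt(x)}$ a difference operator that preserves nonnegativity of the Fourier transform. On the infinite grid the result would vanish away from the origin, so whatever remains there is caused by reduction modulo $\pi$.

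Let $0<z<1$, let $\ell$ be an integer with $1\leqslant\ell\leqslant\min\{a,t/2\}$, and put $\kappa_0=1+z^{2\ell}$ and $\kappa_{\pm1}=-z^\ell$. Define
\[ \Psi(x)=\sum_{j,k\in\{-1,0,1\}}\kappa_j\kappa_k\,z^{\wt(x+\ell(j+ki))}. \]
Fourier inversion gives
\begin{equation}\label{eq-Psi}
\Psi(x)=\sum_{y\in\F_p}\phi_z(y)K(y)\chi(xy),
\end{equation}
where
\[ K(y)=\frac{Z(z)}p\,\bigl|1-z^\ell\chi(\ell y)\bigr|^2\,\bigl|1-z^\ell\chi(i\ell y)\bigr|^2\in[0,16]. \]

\begin{lem}\label{lem-Psi}
Keep the notation above.
\begin{enumerate}
\item[{\rm(i)}] We have $\Psi(0)=(1-z^{2\ell})^2$. If $\ell=1$ and $0<\|x\|\leqslant t-2$, then $\Psi(x)=0$.
\item[{\rm(ii)}] If $u$ is an integer with $0\leqslant u\leqslant a-\ell$, then
\[ \Psi\bigl(u+(t-\ell-u)i\bigr)\geqslant z^{t+1+\ell}\bigl(1-z^{2\ell-1}\bigr). \]
\end{enumerate}
\end{lem}
\begin{proof}
Define $\Psi_0$ on $\mathbb{Z}[i]$ in the same way as $\Psi$, with $\|\cdot\|$ in place of $\wt$. Then $\Psi_0(u+vi)=g(u)g(v)$, where
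\[ g(u)=\sum_j\kappa_jz^{|u+j\ell|}=
\begin{cases}z^{|u|}-z^{2\ell-|u|},&|u|<\ell,\\ 0,&|u|\geqslant\ell.\end{cases} \]
In particular $\Psi_0\geqslant0$. By \eqref{eq-local}, $\Psi(x)=\Psi_0(x)$ whenever $\|x\|\leqslant t-2\ell$. This proves (i).

Let $x=u+(t-\ell-u)i$ be as in (ii). Since $a\leqslant t$, we have $\|x\|=t-\ell$. By \eqref{eq-local}, the five terms with $jk=0$ are the same in $\Psi(x)$ and $\Psi_0(x)$. The other four terms have the positive coefficient $z^{2\ell}$. Since $\wt\leqslant\|\cdot\|$, each of them is at least as large in $\Psi(x)$ as in $\Psi_0(x)$. For the term $j=k=1$, the point $x'=(u+\ell)+(t-u)i$ has $\|x'\|=t+\ell$, whereas
\[ \wt(x')\leqslant\|\pi-x'\|=(a-u-\ell)+(b-t+u)=t+1-\ell . \]
Hence $\Psi(x)\geqslant\Psi_0(x)+z^{2\ell}(z^{t+1-\ell}-z^{t+\ell})$, which proves (ii).
\end{proof}

Let $r=\max\{1,\lfloor a/2\rfloor\}$. The function
\begin{equation}\label{eq-threshold}
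z\longmapsto\frac{r\,z^{t+2}}{(1-z)(1+z)^2}
\end{equation}
increases from $0$ to $\infty$ on $(0,1)$. Let $z_\pi$ be the point at which it equals $1$, and put $\delta_\pi=\Delta(z_\pi)$. Then $\delta_\pi<\mu$. We can now state the main result.

\begin{thm}\label{thm-main}
Let $\pi=a+bi$, where $0<a<b$ and $p=a^2+b^2\geqslant13$ is prime. Then
\[ R_\pi(\delta)>\GV(\delta)\qquad\text{for all }\ \delta_\pi<\delta<\mu . \]
Moreover, as $p\to\infty$,
\[ \frac{\delta_\pi}\mu\leqslant\frac{3+o(1)}{\ln(ab)}\leqslant\frac{6+o(1)}{\ln p}. \]
\end{thm}
\begin{proof}
Let $\delta=\Delta(z)$ with $z_\pi<z<1$, and suppose that $\phi_z\geqslant0$. Take $\ell=1$. By \eqref{eq-Psi}, the kernel $\Psi(x-x')$ is positive semidefinite. Evaluate its quadratic form with coefficient $1$ at the points $x_j$ and coefficient $-1$ at the points $x_j'$, where
\[ x_j=-j+ji,\qquad x_j'=j+(t-1-j)i,\qquad0\leqslant j<r . \]
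Differences within either family have $\|\cdot\|\leqslant2r-2\leqslant t-2$, so Lemma~\ref{lem-Psi}(i) applies to them. Each difference $x_j'-x_k$ has the form in Lemma~\ref{lem-Psi}(ii), with $u=j+k\leqslant2r-2\leqslant a-1$. Therefore
\[ 0\leqslant2r(1-z^2)^2-2r^2z^{t+2}(1-z). \]
This says that \eqref{eq-threshold} is at most $1$, contrary to $z>z_\pi$. So $\phi_z$ takes a negative value, and Theorem~\ref{thm-criterion} gives the first assertion.

For the second, write $z_\pi=e^{-s}$ and $v=(t+2)s$. Then $re^{-v}=(1-z_\pi)(1+z_\pi)^2\leqslant4s$. Since $r\geqslant a/3$ and $t\geqslant b/2$, we get $ve^v\geqslant r(t+2)/4\geqslant ab/24$. As $ab\geqslant\sqrt{p-1}$, it follows that $v\geqslant(1-o(1))\ln(ab)$. Lemma~\ref{lem-mean} and \eqref{eq-mu} now give
\[ \frac{\delta_\pi}\mu\leqslant\frac{2(t+2)}v\cdot\frac3{2t}\leqslant\frac{3+o(1)}{\ln(ab)} . \qedhere\]
\end{proof}

\subsection{A gain independent of the field}

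The improvement does not disappear as the field grows. To see this, we take the step $\ell$ proportional to $b$.

\begin{thm}\label{thm-uniform}
For every $0<\varepsilon<1/2$, there are $c>0$ and $p_0$ such that
\[ R_\pi(\delta)\geqslant(1+c)\,\GV(\delta) \]
whenever $p\geqslant p_0$, $a\geqslant\varepsilon b$ and $\varepsilon\mu\leqslant\delta\leqslant(1-\varepsilon)\mu$.
\end{thm}
\begin{proof}
All constants below depend only on $\varepsilon$. Write $\delta=\Delta(z)$ with $z=e^{-s/b}$. By \eqref{eq-mu} and Lemma~\ref{lem-mean}, we have $\varepsilon b/3\leqslant\delta\leqslant2b/s$. All weights lie in $[0,b]$, so their variance under any distribution is at most $b^2$. Hence $\varepsilon b/3\leqslant\mu-\delta\leqslant sb$. Thus
\[ \varepsilon/3\leqslant s\leqslant6/\varepsilon . \]
Also $Z(z)\geqslant pe^{-s}$. Parseval's identity and \eqref{eq-GV} therefore give
\begin{equation}\label{eq-B}
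\sum_y\phi_z(y)^2=\frac{pZ(z^2)}{Z(z)^2}\leqslant e^{6/\varepsilon},\qquad
\GV(\delta)\ln p\leqslant\frac6\varepsilon .
\end{equation}

Next we find a value of $\phi_z$ that is negative by a fixed amount. Choose $0<\eta\leqslant\min\{\varepsilon,1/4\}$ such that $8s\eta\leqslant e^{-2s}$ for all $0<s\leqslant6/\varepsilon$. Choose $p_0$ so that $\eta b\geqslant3$ for $p\geqslant p_0$. Put $\ell=\lfloor\eta b\rfloor$ and $x_0=(t-\ell)i$. Then $1\leqslant\ell\leqslant\min\{a,t/2\}$ and $2\ell-1\geqslant\eta b$. By Lemma~\ref{lem-Psi} and the inequalities $ve^{-v}\leqslant1-e^{-v}\leqslant v$,
\[ \Psi(0)\leqslant4s^2\eta^2,\qquad
\Psi(x_0)\geqslant z^{t+3\ell}\,\frac{(2\ell-1)s}b\geqslant\eta se^{-2s}. \]
So $\Psi(x_0)-\Psi(0)\geqslant\frac12\eta se^{-2s}\geqslant c_1$ for a constant $c_1>0$.

Since $\sum_{j,k}|\kappa_j\kappa_k|\leqslant16$, we have $|\Psi(x)-\Psi(x')|\leqslant16(s/b)\,\wt(x-x')$. Choose $0<\eta'\leqslant1/2$ with $32(6/\varepsilon)\eta'\leqslant c_1/4$, and let $T$ be the set of symbols of weight at most $\eta'b$. By \eqref{eq-distribution}, $|T|\geqslant(\eta'b)^2\geqslant\eta'^2p/2$. For independent uniformly random $u,u'\in T$, we obtain
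\[ -\frac{c_1}2\geqslant\E\bigl[\Psi(u-u')-\Psi(x_0+u-u')\bigr]=\sum_y\phi_z(y)\psi(y), \]
where, by \eqref{eq-Psi},
\[ \psi(y)=K(y)\,\bigl|\E\chi(uy)\bigr|^2\,\bigl(1-{\rm Re}\,\chi(x_0y)\bigr)\geqslant0 . \]
Parseval's identity gives $\sum_y\psi(y)\leqslant32p/|T|\leqslant64/\eta'^2$. Hence $\min\phi_z\leqslant-\nu$ with $\nu=c_1\eta'^2/128$.

Apply Lemma~\ref{lem-check} with this $\nu$ and with $B=e^{6/\varepsilon}$. Proposition~\ref{prop-inner}, \eqref{eq-gain} and \eqref{eq-B} give
\[ R_\pi(\delta)-\GV(\delta)\geqslant\frac{c_0}{m_0\ln p}\geqslant\frac{c_0\varepsilon}{6m_0}\,\GV(\delta). \qedhere\]
\end{proof}

\begin{rem}\label{rem-Hecke}
The arguments of Gaussian primes are equidistributed~\cite{Hec}. So the condition $a\geqslant\varepsilon b$ excludes only a proportion $O(\varepsilon)$ of the primes $p\equiv1\pmod4$. Likewise, for every $\eta>0$, a positive proportion of these primes have $a/b>1-\eta$.
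\end{rem}

\subsection{The limit of the method}

Theorem~\ref{thm-main} gives $\delta_\pi=O(t/\ln t)$. No choice of inner code in Proposition~\ref{prop-inner} can lower this order.

\begin{prop}\label{prop-limit}
Let $p$ be sufficiently large and $0<\delta\leqslant t/(10\ln t)$. Then $R_\D(\delta,z)\leqslant\GV(\delta)$ for every linear code $\D$ and every $0<z\leqslant1$.
\end{prop}
\begin{proof}
For $z<1$, the sum $\sum_{x\in\mathbb{Z}[i]}z^{\|x\|}\chi(xy)$ is a product of two Poisson kernels, each at least $\frac{1-z}{1+z}$. Keeping one shortest element from each residue class turns this sum into $Z(z)\phi_z(y)$, and removes only terms with $\|x\|>t$. Hence
\[ Z(z)\phi_z(y)\geqslant\Bigl(\frac{1-z}{1+z}\Bigr)^2-\sum_{j>t}4jz^j . \]
The right side decreases with $z$. At $z_1=t^{-5/t}$, its first term has order $(\ln t/t)^2$, and the sum is at most $4(t+1)z_1^t/(1-z_1)^2=o(t^{-2})$. So for large $p$ we have $\phi_z\geqslant0$ whenever $z\leqslant z_1$. For these $z$, the claim follows from Theorem~\ref{thm-criterion}(ii) and \eqref{eq-GV}.

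For $z>z_1$, we have $\Theta_\D(z)\geqslant\Theta_\D(z_1)$, and therefore $R_\D(\delta,z)\leqslant1-\log_pZ(z_1)$. The same estimate of the removed terms shows that $Z(z)\sim\bigl(\frac{1+z}{1-z}\bigr)^2$ at $z=z_1$ and at $z=z_1^2$. Thus $Z(z_1)/Z(z_1^2)\to4$. Since $2\delta\ln z_1\geqslant-1$ and $e<4$, substituting $z_1^2$ in \eqref{eq-GV} gives
\[ \GV(\delta)\geqslant1-\log_p\bigl(eZ(z_1^2)\bigr)\geqslant1-\log_pZ(z_1). \qedhere\]
\end{proof}

\begin{rem}
For large $p$, this proof shows that $z_\pi\geqslant z_1$ and that $Z(z_1)$ has order $p/\ln^2p$. Hence $\GV(\delta_\pi)\leqslant1-\log_pZ(z_1)=O(\ln\ln p/\ln p)$.
\end{rem}

\section{Special Values of $a$ and $b$}

Near $\delta=\mu$, the gain can be computed from a variance. In this section, we use this to give explicit inner codes with a substantial gain.

\begin{lem}\label{lem-variance}
Let $\D$ be a linear code of length $m$ with no identically zero coordinate, and let $\sigma_\D^2$ be the variance of the weight of a uniformly random codeword. Then
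\[ \liminf_{\delta\to\mu^-}\frac{R_\pi(\delta)}{\GV(\delta)}\geqslant\frac{m\sigma^2}{\sigma_\D^2}. \]
\end{lem}
\begin{proof}
The mean weight in $\D$ is $m\mu$, and $\sigma_\D^2>0$ because $\vec0\in\D$. As $s\to0$,
\[ R_\D(\delta,e^{-s})\ln p=s(\mu-\delta)-\frac{s^2\sigma_\D^2}{2m}+O(s^3). \]
For $s=m(\mu-\delta)/\sigma_\D^2$, this is asymptotic to $m(\mu-\delta)^2/(2\sigma_\D^2)$. The maximum in \eqref{eq-GV} is attained at $z=e^{-s}$ with $s\sim(\mu-\delta)/\sigma^2$. So the same expansion for $\D=\F_p$ gives $\GV(\delta)\ln p\sim(\mu-\delta)^2/(2\sigma^2)$. Now apply Proposition~\ref{prop-inner}.
\end{proof}

\begin{ex}
Let $\pi=1+4i$ and $H=\{\pm1,\pm i\}$. The cosets $H,3H,9H,27H$ have weights $1,2,2,3$. Thus $\mu=32/17$ and $\sigma^2=200/289$, and the covariance of $\wt(x)$ and $\wt(3x)$ is $60/17-\mu^2=-4/289$. The code over $\F_{17}$ generated by $(1,3)$ therefore gives the factor $50/49$.
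\end{ex}

\begin{thm}\label{thm-32}
For every $\varepsilon>0$, there is $\eta>0$ such that $a/b>1-\eta$ implies
\[ \liminf_{\delta\to\mu^-}\frac{R_\pi(\delta)}{\GV(\delta)}>\frac32-\varepsilon . \]
\end{thm}
\begin{proof}
Fix $m$, and let $\D$ be generated by $(1,2,4,\dots,2^{m-1})$. We compute the limit of $\sigma_\D^2/(m\sigma^2)$ as $a/b\to1$. Since $b-a\geqslant1$, this limit forces $p\to\infty$.

For $X\in\mathbb{C}/\mathbb{Z}[i]$, let $u,v\in[0,1/2]$ be the distances of its real and imaginary parts from $\mathbb{Z}$. Put $F(X)=\max\{u,v\}$ and $G(X)=\min\{u,v\}$. We have $\pi/b\to1+i$, and $\|(1+i)Y\|=2\max\{|{\rm Re}\,Y|,|{\rm Im}\,Y|\}$ for $Y\in\mathbb{C}$. Hence
\[ \frac{\wt(x)}b=\min_{\lambda\in\mathbb{Z}[i]}\Bigl\|\frac\pi b\Bigl(\frac x\pi+\lambda\Bigr)\Bigr\|=2F(x/\pi)+o(1), \]
uniformly in $x$. The points $x/\pi$ form a square grid of mesh $p^{-1/2}$ on the torus. So the correlation coefficient of $\wt(x)$ and $\wt(2^jx)$ tends to that of $F(X)$ and $F(2^jX)$, where $X$ is uniform on the torus.

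Here $u$ and $v$ are independent and uniform on $[0,1/2]$. Thus $\E F=1/3$, $\E G=1/6$, $\E F^2=1/8$ and $\E FG=\E uv=1/16$. It follows that
\[ {\rm Var}(F)=\frac1{72},\qquad{\rm Cov}(F,G)=\frac1{144}. \]
Let $\mathcal Tf(X)$ be the average of $f$ over the four solutions $Y$ of $2Y=X$. For these solutions, the two distances from $\mathbb{Z}$ run through $\{\frac u2,\frac{1-u}2\}\times\{\frac v2,\frac{1-v}2\}$. Using $u+v=F+G$, we find
\[ \mathcal TF=\frac38-\frac G4,\qquad\mathcal TG=\frac18+\frac G4 . \]
Therefore, for $j\geqslant1$,
\[ {\rm Cov}\bigl(F(X),F(2^jX)\bigr)={\rm Cov}(\mathcal T^jF,F)=-\frac{4^{-j}}{144}, \]
and the correlation coefficient is $-4^{-j}/2$. Summing over pairs of coordinates gives
\[ \frac{\sigma_\D^2}{m\sigma^2}\longrightarrow1-\sum_{j=1}^{m-1}\Bigl(1-\frac jm\Bigr)4^{-j}. \]
The right side tends to $2/3$ as $m\to\infty$. Choose first $m$ and then $\eta$, and apply Lemma~\ref{lem-variance}.
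\end{proof}

By Remark~\ref{rem-Hecke}, for each $\varepsilon$ the theorem applies to a positive proportion of the primes $p\equiv1\pmod4$.

\section{Decoding}

At low rates, the gain over the GV bound is compatible with efficient decoding. We follow the method of Guruswami and Indyk~\cite{GI}, which combines Thommesen's concatenated codes~\cite{Tho} with the list-size argument of Zyablov and Pinsker~\cite{ZP}. The new ingredient is that the inner words satisfy the parity checks of Section 3.

We use the Guruswami--Sudan algorithm~\cite{GS} in the following form. Given at most $N$ distinct points of $\F_Q^2$, it lists all polynomials of degree less than $k$ whose graphs contain more than $\sqrt{(k-1)N}$ of them, in deterministic time polynomial in $N$ and $Q$.

\begin{thm}\label{thm-decoding}
Fix $\pi$ with $p\geqslant13$. There is $\delta'_\pi<\mu$ such that, for every fixed $\delta\in(\delta'_\pi,\mu)$, there is $R>\GV(\delta)$ with the following property. For infinitely many $n$, a randomized polynomial-time construction gives, with probability $1-o(1)$, a linear code of length $n$ and rate at least $R$ with $d_\pi>\delta n$, together with a deterministic polynomial-time algorithm correcting all errors of Mannheim weight at most $\delta n/2$.
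\end{thm}
\begin{proof}
Put $\tau=3\mu/4$. Fix a rational number $0<\rho\leqslant\GV(\tau)/4$, and let $J=\lceil2/\rho\rceil$ and $L=p^J$. Choose $\delta'_\pi\in[\delta_\pi,\mu)$ so that every $\delta=\Delta(z)\in(\delta'_\pi,\mu)$ satisfies $\GV(\delta)<\rho/(10L)$ and $z^\mu\geqslant p^{-\rho}$. For such a $\delta$, the proof of Theorem~\ref{thm-main} supplies a code $\D=\D_{\vec h}$ of length $m\geqslant2$ for which we can choose $R$ with
\[ \GV(\delta)<R<\min\{R_\D(\delta,z),\ \rho/(10L)\}. \]

\textit{Construction.} Let $n_0$ be a large multiple of $m$ such that $\rho n_0$ is an integer. Put $Q=p^{\rho n_0}$, $n=Qn_0$ and $k=\lceil RQ/\rho\rceil$. For $\alpha\in\F_Q$, choose independent uniformly random $\F_p$-linear maps $E_\alpha:\F_Q\to\D^{n_0/m}$. Encode a polynomial $f\in\F_Q[X]$ of degree less than $k$ as $(E_\alpha(f(\alpha)))_{\alpha\in\F_Q}$. The message space has dimension $k\rho n_0\geqslant Rn$ over $\F_p$.

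\textit{Distance.} Let $\theta=\Theta_\D(z)^{n_0/m}$. By Jensen's inequality, $\theta\geqslant z^{\mu n_0}\geqslant1/Q$. At most $\binom QjQ^{k-j}$ nonzero messages have exactly $j$ roots in $\F_Q$. For each of them, the encoding $\vec c$ satisfies $\E z^{\wt(\vec c)}=\theta^{Q-j}$. So the probability that some nonzero message has an encoding of weight at most $\delta n$ is at most
\[ z^{-\delta n}\sum_{j<k}\binom QjQ^{k-j}\theta^{Q-j}\leqslant z^{-\delta n}2^QQ^k\theta^Q=p^{-n(R_\D(\delta,z)-R-o(1))} . \]

\textit{Inner lists.} Let $\vec c$ be uniform in $\D^{n_0/m}$, and fix $\vec r\in\F_p^{n_0}$. Divide the coordinates into two sets, one consisting of the first coordinate of each copy of $\D$. All entries of $\vec h$ are nonzero, so the restriction of $\vec c$ to either set is uniform. Choose $x\in(0,1)$ with $\Delta(x)=\tau$. The Cauchy--Schwarz inequality gives $\E x^{d_\pi(\vec c,\vec r)/2}\leqslant(Z(x)/p)^{n_0/2}$, and hence
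\[ \Pr\bigl[d_\pi(\vec c,\vec r)\leqslant\tau n_0\bigr]\leqslant p^{-\GV(\tau)n_0/2}\leqslant Q^{-2}. \]
Linearly independent elements have independent images under $E_\alpha$. So the probability that some $E_\alpha$ maps $J$ linearly independent elements into one ball of radius $\tau n_0$ is at most
\[ Q\cdot p^{n_0}\cdot Q^J\cdot Q^{-2J}\leqslant p^{-(1-\rho)n_0}=o(1). \]
Outside this event, every such ball has at most $L$ preimages under each $E_\alpha$.

\textit{Algorithm.} Given a received word $(\vec r_\alpha)_{\alpha\in\F_Q}$, proceed as follows.
\begin{enumerate}
\item[(i)] By exhaustive search, find all pairs $(\alpha,u)\in\F_Q^2$ with $d_\pi(E_\alpha(u),\vec r_\alpha)\leqslant\tau n_0$. There are at most $LQ$ of them.
\item[(ii)] List all polynomials of degree less than $k$ passing through more than $Q/3$ of these pairs. This is possible because $(k-1)LQ<Q^2/10$.
\item[(iii)] Return the listed polynomial whose encoding is nearest to the received word.
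\end{enumerate}
An error of weight at most $\delta n/2<\mu n/2$ has weight greater than $\tau n_0$ in fewer than $2Q/3$ blocks. So the transmitted polynomial is listed in step (ii). It is returned in step (iii) because $d_\pi>\delta n$. Since $Q\leqslant n$, every step takes polynomial time.
\end{proof}

\section{Conclusion}

For every prime $p\equiv1\pmod4$ other than $5$, linear codes exceed the asymptotic GV bound for the Mannheim distance on an interval of relative distances, and this interval fills almost the whole range when $p$ is large. The gain in rate approaches one half of the GV rate at low rates when $a/b$ is close to $1$. Two questions remain. One is whether such codes can be constructed deterministically in polynomial time. The other is whether the bound can be exceeded at a fixed rate for large $p$, in particular at the rate $1/2$ of the self-dual codes studied in~\cite{SWAK}. By Proposition~\ref{prop-limit}, this would require a different method.

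\end{document}
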